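# Efficient and nearly shortest confidence intervals for the population-optimal generalization error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals for the misclassification rate of the population least squares classifier. This rate is a discontinuous functional of the generative model. The projection intervals available for it are conservative and are justified only for a fixed number $p$ of inputs. We construct an interval that is uniformly valid for any $p=o(n)$ under a moment condition alone. If the margin exponent is $\gamma$ and the risk has smoothness $s$, its length is essentially $n^{-1/2}+(p/n)^{\kappa/2}$, where $\kappa=\min(s,1+\gamma/2)$. Neither exponent needs to be known, and we prove a lower bound that matches up to logarithmic factors. In the smooth case the interval is asymptotically exact and efficient for $p=o(n^{1/3})$, and the exponent $1/3$ cannot be improved. For fixed $p$, an efficient variant is always contained in the adaptive projection interval of Laber and Qian. We also treat single-stage decision problems.

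## 1 Introduction

The population-optimal generalization error is the error rate that a learning algorithm would attain if it were given the generative model in place of a sample. For a linear classifier fit by least squares it equals $M(\beta^*)$, where $M$ is the misclassification rate and $\beta^*$ is the population coefficient. Inference is difficult because $M$ is unknown and may jump at or near $\beta^*$. Under density conditions, normal and resampling approximations are valid at a fixed distribution (Tian et al., 2007; Jiang et al., 2008). Such approximations can fail when inputs accumulate near the decision boundary (Laber and Murphy, 2011).

Laber and Qian (2018, Theorem 2.3) avoid density conditions by using an adaptive version of the projection method of Berger and Boos (1994). They prove that, for fixed $p$, its asymptotic coverage is at least nominal along local alternatives. To our knowledge, this remains the strongest result for $M(\beta^*)$ that allows nonregularity. Other methods treat smooth functions of a parameter (Kaido et al., 2019), known directionally differentiable functions (Fang and Santos, 2019; Namkoong, 2026), the coefficient itself in growing dimension (Chang and Kuchibhotla, 2024), or the maximal value over all rules (Luedtke and van der Laan, 2016; Whitehouse et al., 2025). The parameter $M(\beta^*)$ has none of these forms.

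We strengthen the theorem of Laber and Qian in four respects.

1. Coverage holds along arbitrary sequences of distributions that satisfy a moment condition, for any $p=o(n)$.
2. At smooth distributions the interval has exact limiting coverage and the semiparametrically efficient length.
3. For $p\le n^{1-c_0}$, with any $c_0>0$, its length is optimal up to logarithmic factors, simultaneously over a two-parameter family of classes. In the smooth case the optimal order is $n^{-1/2}+(p/n)^{3/4}$, whereas projection generally gives $(p/n)^{1/2}$.
4. For fixed $p$, validity and efficiency are attained by a subset of their interval.

The idea of projecting an orthogonalized statistic over a preliminary confidence set is due to Robins (2004) and Chaudhuri and Zivot (2011). It relies on derivatives, which need not exist here, so we replace the derivative by a best uniform linear approximation. The two ingredients of our rate have analogs in smooth functional estimation (Koltchinskii and Zhilova, 2021) and in the remainder of Bahadur (1966). Our optimality criterion follows Cai and Low (2004).

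Section 2 gives the construction and the results for classification. Section 3 carries them over to decision problems, and Section 4 describes what remains open. The longer proofs are in the Appendix.

## 2 Population-optimal generalization error in classification

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\{-1,1\}$ with distribution $P$ and empirical distribution $\mathbb P_n$. Both $P$ and $p$ may change with $n$. A limit that holds along every sequence in a class therefore holds uniformly over that class.

Assume that $S=PXX^\top$ is finite and invertible, and write $\|v\|_S^2=v^\top Sv$. Define
$$
\beta^*=S^{-1}PXY,\qquad \varepsilon=Y-X^\top\beta^*,\qquad f_\beta=1\{YX^\top\beta<0\},\qquad M(\beta)=Pf_\beta .
$$
The target is $\theta=M(\beta^*)$. The nominal level is $1-\omega$, and $z=z_{1-\omega/2}$ is the corresponding normal quantile. We write $|\mathfrak C|$ for the length of a set $\mathfrak C$.

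### 2.1 Conservatism of projection intervals

Let $\widehat\beta_n$ be the least squares estimator and $\widehat\Sigma_n$ its sandwich covariance estimator. Write $\omega=\alpha+\eta$ with $\alpha,\eta>0$. Let $\chi^2$ be the $1-\eta$ quantile of the chi-square distribution with $p$ degrees of freedom, and set
$$
\mathfrak E_n=\{\beta:n(\beta-\widehat\beta_n)^\top\widehat\Sigma_n^{-1}(\beta-\widehat\beta_n)\le\chi^2\}.
$$
The ordinary projection interval is the union, over $\beta\in\mathfrak E_n$, of the level $1-\alpha$ Wald intervals for the mean of $f_\beta$. The adaptive interval $\mathfrak J_n$ of Laber and Qian replaces $f_\beta$ by
$$
f_{\widehat\beta_n}1\{T_n(X)>\lambda_n\}+f_\beta1\{T_n(X)\le\lambda_n\},
\qquad T_n(x)=\frac{(x^\top\widehat\beta_n)^2}{x^\top\widehat\Sigma_nx},
$$
where $\lambda_n\to0$ and $n\lambda_n\to\infty$. In both intervals we take the plug-in variance to be the empirical variance of the summands. The adaptation has no effect in large samples.

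**Lemma 2.1.** *If $n\lambda_n\ge\chi^2$, then $\mathfrak J_n$ equals the ordinary projection interval.*

Indeed, suppose that $\beta\in\mathfrak E_n$ and $T_n(x)>\lambda_n$. The Cauchy–Schwarz inequality gives
$$
\{x^\top(\beta-\widehat\beta_n)\}^2\le\lambda_nx^\top\widehat\Sigma_nx<(x^\top\widehat\beta_n)^2 .
$$
Thus $x^\top\beta$ and $x^\top\widehat\beta_n$ have the same sign, and the summands of the two intervals coincide.

The main source of conservatism is the slope of $M$. Least squares does not generally minimize the misclassification rate, so even a smooth $M$ typically varies by order $(p/n)^{1/2}$ over $\mathfrak E_n$. We remove this variation before taking the union.

### 2.2 Confidence intervals for $M(\beta^*)$

Fix $L\ge1$ and a nondecreasing, unbounded function $\Upsilon$ with $1\le\Upsilon(t)\le\log(e+t)$. Coverage will require only the following assumption.

* **(B1)** For $\|v\|_S\le1$, the variable $\zeta_v=|v^\top X|(1+|\varepsilon|)$ satisfies $P\zeta_v^2\Upsilon(\zeta_v)\le L$.

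Let $\mathcal P$ be the class defined by (B1). It allows discrete inputs, mass on the decision boundary, and $\beta^*=0$. Any family over which the $\zeta_v^2$ are uniformly integrable satisfies (B1) for some $L$ and $\Upsilon$. For fixed $p$, uniform integrability is the usual condition for the triangular-array central limit theorem for least squares and for consistency of the sandwich estimator. Laber and Qian do not list this condition, but their argument uses both consequences.

To describe length, let $0<\gamma\le1$ and $\gamma\le s\le2$. Let $\mathcal R(\gamma,s)$ consist of the distributions in $\mathcal P$ that satisfy the following conditions for all $\beta,\beta'$ within $\|\cdot\|_S$-distance $1/L$ of $\beta^*$.

* **(B2)** $P|f_\beta-f_{\beta'}|\le L\|\beta-\beta'\|_S^\gamma$.
* **(B3)** For some $a^*=a^*(P)$ with $\|a^*\|_S\le L$ and $P\{(X^\top a^*)^2X^\top S^{-1}X\}\le Lp$,
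$$
|M(\beta)-\theta-a^{*\top}S(\beta-\beta^*)|\le L\|\beta-\beta^*\|_S^s .
$$

Condition (B2) is a margin condition. It implies (B3) with $s=\gamma$ and $a^*=0$. If $s>1$, then $Sa^*=\nabla M(\beta^*)$. We call $(\gamma,s)=(1,2)$ the smooth case.

For $a,\beta\in\mathbb R^p$ define
$$
\psi_{\beta,a}=f_\beta+a^\top X(Y-X^\top\beta),
\qquad\text{so that}\qquad
P\psi_{\beta,a}=M(\beta)-a^\top S(\beta-\beta^*).
$$
At $\beta=\beta^*$ this mean is $\theta$ for every $a$. We may therefore choose $a$ to make the mean as flat as possible in $\beta$ without endangering coverage.

Choose a tuning sequence $\ell=\ell_n$ such that
$$
\ell\to\infty,\qquad \ell^2p/n\to0,\qquad \ell^2/\Upsilon(n^{1/4})\to0. \tag{1}
$$
If $p=o(n)$, any sufficiently slowly diverging sequence will do. Note that $\ell^2=o(\log n)$.

Split the data into a pilot sample of size $n_1=\lceil n/\ell\rceil$ and a main sample of size $n_2=n-n_1$. For $j=1,2$, let $\mathbb Q_j$, $\widehat S_j=\mathbb Q_jXX^\top$ and $\widehat\beta_j$ be the empirical distribution, Gram matrix and least squares estimator of sample $j$. Put
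$$
r_j=(\ell p/n_j)^{1/2},\qquad
\mathfrak F_j=\{\beta:\|\beta-\widehat\beta_j\|_{\widehat S_j}\le r_j\},
$$
$$
R_j(a)=\sup_{\beta\in\mathfrak F_j}\mathbb Q_j\psi_{\beta,a}-\inf_{\beta\in\mathfrak F_j}\mathbb Q_j\psi_{\beta,a}.
$$
The function $R_1$ is finite, convex and coercive. Let $\widehat a$ be its minimizer of least $\|\cdot\|_{\widehat S_1}$-norm. Let $\widehat\sigma(\beta,a)$ be the standard deviation of $\psi_{\beta,a}$ under $\mathbb Q_2$, and define
$$
I(\beta,a)=\left[\mathbb Q_2\psi_{\beta,a}\pm\frac1{\sqrt{n_2}}\left\{z\widehat\sigma(\beta,a)+\frac{1+\|a\|_{\widehat S_2}}{\ell}\right\}\right].
$$
The last term protects against a vanishing variance. Our interval $\mathfrak K_n$ is the smallest closed interval containing $\bigcup_{\beta\in\mathfrak F_2}I(\beta,\widehat a)$. If either Gram matrix is singular, set $\widehat a=0$ and $\mathfrak K_n=\mathbb R$. The construction does not use $L$, $\gamma$ or $s$.

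Write $\psi^*=\psi_{\beta^*,a^*}$, $\sigma^2=\operatorname{Var}_P\psi^*$, and
$$
\kappa=\min(s,1+\gamma/2).
$$

**Theorem 2.2.** *Assume (1).*

*(i) Along every sequence in $\mathcal P$, $\;P(\theta\in\mathfrak K_n)\ge1-\omega+o(1)$.*

*(ii) Along every sequence in $\mathcal R(\gamma,s)$, the endpoints of $\mathfrak K_n$ are*
$$
\mathbb P_n\psi^*\pm\frac{z\sigma}{\sqrt n}+o_P(n^{-1/2})+O_P\{(\ell^2p/n)^{\kappa/2}\}.
$$

*(iii) If, in addition, $s>1$, $\ell^2p=o(n^{1-1/\kappa})$ and $\liminf\sigma>0$, then*
$$
P(\theta\in\mathfrak K_n)\to1-\omega,\qquad |\mathfrak K_n|=\frac{2z\sigma}{\sqrt n}\{1+o_P(1)\}.
$$

The variance in (iii) is the nonparametric efficiency bound. To see this, fix $P$ and let $dP_t=(1+tv)dP$, with $v$ bounded and $Pv=0$. The least squares coefficient of $P_t$ is $\beta_t=\beta^*+tS^{-1}P(vX\varepsilon)+o(t)$. By (B2) and (B3), the target under $P_t$ is
$$
M(\beta_t)+tP(vf_{\beta_t})=\theta+tP(v\psi^*)+o(t).
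$$
Hence $\psi^*-\theta$ is the efficient influence function.

### 2.3 Lower bounds on length

The next result shows that the exponent $\kappa$ is a feature of the problem and not of our construction.

**Theorem 2.3.** *Let $\omega<1/2$, let $2\le p\le n^{1-c_0}$ for some $c_0>0$, and let $L$ exceed a sufficiently large absolute constant. Define*
$$
\underline\Delta_n=\max\left\{\frac1{\sqrt n},\ \frac{(p/n)^{s/2}}{\log p},\ \frac{(p/n)^{(2+\gamma)/4}}{(\log p)^{1/4}}\right\}.
$$
*For every $\delta>0$ there is $c>0$ such that any sequence of intervals $\mathfrak C_n$ with $\liminf_n\inf_{P\in\mathcal P}P(\theta\in\mathfrak C_n)\ge1-\omega$ satisfies*
$$
\liminf_{n\to\infty}\ \sup_{P\in\mathcal R(\gamma,s)}P\big(|\mathfrak C_n|\ge c\,\underline\Delta_n\big)\ge1-2\omega-\delta .
$$

Thus $\mathfrak K_n$ has the optimal order of length over every class $\mathcal R(\gamma,s)$, up to a factor of at most $\ell^\kappa\log p$. Here $\ell$ may diverge arbitrarily slowly.

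In the smooth case the factor is at most $\ell^{3/2}(\log p)^{1/4}$. In that case uniform validity costs nothing to first order when $p=o(n^{1/3})$. It is incompatible with root-$n$ length when $p^3/(n\log n)\to\infty$ and $p\le n^{1-c_0}$. The proof shows that this obstruction is already present when $YX$ is a mixture of three spherical normal distributions.

### 2.4 A subset of the adaptive projection interval

At nonregular distributions, $\mathfrak K_n$ may be longer than $\mathfrak J_n$ because it uses a larger ellipsoid. For fixed $p$ this cost can be avoided. Let $E_n$ be the event that
$$
R_2(\widehat a)\le\frac1{\ell\sqrt n}
\qquad\text{and}\qquad
\sup_{\beta,\beta'\in\mathfrak F_2}\mathbb Q_2|f_\beta-f_{\beta'}|\le\frac1\ell .
$$
Define $\mathfrak D_n=\mathfrak J_n\cap\mathfrak K_n$ on $E_n$, and $\mathfrak D_n=\mathfrak J_n$ otherwise. Then $\mathfrak D_n\subseteq\mathfrak J_n$ for every data set. Because $\mathfrak J_n$ uses unprotected Wald approximations, we add a nondegeneracy condition.

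* **(B4)** $\sigma_0^2=\theta(1-\theta)\ge1/L$ and $\Omega=P\varepsilon^2XX^\top\succeq S/L$.

**Theorem 2.4.** *Let $p$ be fixed and assume (1). Along every sequence satisfying (B1) and (B4),*
$$
P(\theta\in\mathfrak D_n)\ge1-\omega+o(1).
$$
*If the sequence also lies in $\mathcal R(\gamma,s)$ with $s>1$, then $P(\mathfrak D_n=\mathfrak K_n)\to1$. In that case, with $\tau^2=a^{*\top}\Omega a^*$,*
$$
\sqrt n\,|\mathfrak D_n|=2z\sigma+o_P(1),\qquad
\sqrt n\,|\mathfrak J_n|=2(z_{1-\alpha/2}\sigma_0+\chi\tau)+o_P(1).
$$

The improvement is strict because $\sigma\le\sigma_0+\tau$ and $z<\min(z_{1-\alpha/2},\chi)$. When $\tau$ is bounded away from zero, the ratio of the limiting lengths grows at least as fast as $\sqrt p$.

## 3 Marginal mean outcome in decision problems

Suppose now that we observe $(X,A,Y)$, where $A\in\{-1,1\}$ is a decision with known propensity $\pi(A;X)$ and $Y\in\mathbb R$ is an outcome. Let $X_0$ and $X_1$ be features of $X$. Let $\beta^*$ be the population coefficient in the regression of $Y$ on $\widetilde X=(X_0^\top,AX_1^\top)^\top\in\mathbb R^p$. Under positivity, consistency and no unmeasured confounding, the value studied by Laber and Qian is
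$$
V(\beta)=Pf_\beta,\qquad f_\beta=\frac{Y\,1\{AX_1^\top\beta_1>0\}}{\pi(A;X)},
$$
where $\beta_1$ is the block of $\beta$ that multiplies $AX_1$. Substitute $\widetilde X$, $V$ and this $f_\beta$ in Section 2.2.

**Corollary 3.1.** *If $|Y|/\pi(A;X)\le L$, then Theorem 2.2 holds for $\theta=V(\beta^*)$. Theorem 2.3 holds for this target in the model with $\pi\equiv1/2$ and no main-effect features.*

For the first statement, the proof of Theorem 2.2 uses only that $f_\beta$ is bounded and that the class has the covering numbers required in Section A.1. Multiplication by a fixed bounded weight preserves both properties, up to constants.

For the second, take a classification pair $(X,Y')$ from the proof of Theorem 2.3. Draw an independent uniform sign $A$, and set $X_1=X$ and $Y=AY'$. The two experiments are equivalent and have the same $\beta^*$. These distributions put no mass on decision boundaries near $\beta^*$, so $V=1-2M$ there. Conditions (B1)–(B3) carry over after $L$ is multiplied by an absolute constant.

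## 4 Discussion

Valid inference for the population-optimal generalization error need not be conservative at smooth distributions. Subtracting a linear trend before projecting gives efficiency in low dimensions. The variation that remains is, up to logarithms, what every uniformly valid interval must pay in high dimensions.

Several questions remain. We have not closed the logarithmic gap between Theorems 2.2 and 2.3. When there is mass on the decision boundary we prove coverage, but make no optimality claim. The guarantees are asymptotic and do not identify the best finite-sample choice of $\ell$. Finally, like $\mathfrak J_n$, our intervals require optimizing an empirical zero-one criterion over an ellipsoid, and we do not provide an efficient algorithm for large $p$.

## Appendix: technical details

The constants $c,C>0$ do not depend on $n$ or $p$. We abbreviate "with probability tending to one" as w.h.p. All our intervals are invariant under invertible linear transformations of $X$, so we take $S=I$ except in Section A.3.

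### A.1 Preliminary results

Let $\mathbb Q$ be the empirical distribution of $m$ independent draws from $P$. Let $\mathcal G$ be a suitably measurable class of functions bounded by one, with $\sup_{g\in\mathcal G}Pg^2\le t^2\le1$. We use two maximal inequalities.

First, suppose that under every probability measure the $L_2$ covering number of $\mathcal G$ at radius $x\le1$ is at most $(C/x)^{Cp}$. Then
$$
\mathbb E\sup_{g\in\mathcal G}|(\mathbb Q-P)g|\le C\left\{t\sqrt{\frac{p\log(e/t)}m}+\frac{p\log(e/t)}m\right\} \tag{2}
$$
(Chernozhukov et al., 2014, Corollary 5.1). Indicators of half-spaces satisfy the covering condition (van der Vaart and Wellner, 1996, Theorem 2.6.4). Hence so do their differences, their absolute differences, and indicators of unions of two half-spaces.

Second, if $\mathcal G$ has $N<\infty$ elements, then
$$
\mathbb E\max_{g\in\mathcal G}|(\mathbb Q-P)g|\le C\left\{t\sqrt{\frac{\log(1+N)}m}+\frac{\log(1+N)}m\right\} \tag{3}
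$$
(van der Vaart, 1998, Lemma 19.33).

**Lemma A.1.** *Under (B1) and (1), for $j=1,2$, we have $\widehat S_j\succeq I/2$ w.h.p. and $\|\widehat\beta_j-\beta^*\|_{\widehat S_j}^2=O_P(p/n_j)$. In particular, $\beta^*\in\mathfrak F_j$ w.h.p.*

*Proof.* The first step is in the spirit of Koltchinskii and Mendelson (2015). Choose $t_0$ with $\Upsilon(t_0)\ge4L$. For unit vectors $v$, (B1) gives $P\min\{(v^\top X)^2,t_0^2\}\ge3/4$. Write this minimum as $\int_0^{t_0^2}1\{(v^\top X)^2>x\}\,dx$ and apply (2) with $t=1$. Since $p/n_j\to0$, its empirical mean is at least $1/2$ for all unit $v$ w.h.p.

On this event,
$$
\|\widehat\beta_j-\beta^*\|_{\widehat S_j}^2=\|\mathbb Q_jX\varepsilon\|_{\widehat S_j^{-1}}^2\le2\|\mathbb Q_jX\varepsilon\|^2 .
$$
Because $PX\varepsilon=0$, the right side has expectation at most $2Lp/n_j$. ∎

**Lemma A.2.** *Under (B2), if $r\to0$ and $p/m\le r^2$, then*
$$
\mathbb E\sup_{\|\beta-\beta^*\|\le r}|(\mathbb Q-P)(f_\beta-f_{\beta^*})|=O(r^{1+\gamma/2}).
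$$

*Proof.* For $i\ge1$, take an $r2^{-i}$-net of the ball with at most $(3\cdot2^i)^p$ points. Let $\beta^{(i)}$ be a net point nearest to $\beta$, and put $\beta^{(0)}=\beta^*$. There are at most $e^{Cip}$ increments $f_{\beta^{(i)}}-f_{\beta^{(i-1)}}$. By (B2), each has second moment at most $L(3r2^{-i})^\gamma$.

Let $J=\lceil(2/\gamma)\log_2(1/r)\rceil$. By (3), the first $J$ levels contribute at most
$$
C\sum_{i=1}^J\left\{(r2^{-i})^{\gamma/2}r\sqrt i+ir^2\right\}\le C(r^{1+\gamma/2}+r^2J^2).
$$
The remainders $f_\beta-f_{\beta^{(J)}}$ have second moments at most $Lr^2$, so by (2) they contribute $O\{r^2\log(1/r)\}$. Finally, $r^2\log^2(1/r)=o(r^{1+\gamma/2})$ because $\gamma\le1$. ∎

**Lemma A.3.** *Under (B1) and (1), if $a$ is any function of the pilot sample, then $P\{\theta\in I(\beta^*,a)\}\ge1-\omega+o(1)$.*

*Proof.* It suffices to treat arbitrary deterministic sequences $a=a_n$. The bound is then uniform in $a$, and we may condition on the pilot sample.

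Set $\xi=(\psi_{\beta^*,a}-\theta)/(1+\|a\|)$ and $\varsigma^2=P\xi^2$. Then $P\xi=0$ and $|\xi|\le1+\zeta_v$, where $v=a/(1+\|a\|)$. Passing to subsequences, we may assume either that $\ell\varsigma\to0$ or that $\ell\varsigma\ge c$.

In the first case, Chebyshev's inequality gives $\sqrt{n_2}\,\mathbb Q_2\xi=o_P(1/\ell)$. By Lemma A.1, $1+\|a\|_{\widehat S_2}\ge(1+\|a\|)/\sqrt2$ w.h.p. The coverage probability therefore tends to one.

In the second case, fix $x>0$. For large $n$, the inequality $|\xi|>x\varsigma\sqrt{n_2}$ implies $\zeta_v>n^{1/4}$. Hence
$$
\varsigma^{-2}P\xi^21\{|\xi|>x\varsigma\sqrt{n_2}\}\le\frac{4L\ell^2}{c^2\Upsilon(n^{1/4})}\to0 .
$$
This Lindeberg condition implies that $\sqrt{n_2}\,\mathbb Q_2\xi/\varsigma\leadsto N(0,1)$. It also implies that the empirical variance of $\xi/\varsigma$ tends to one in probability. The term $z\widehat\sigma$ alone thus gives limiting coverage $1-\omega$. ∎

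### A.2 Proof of Theorem 2.2

Part (i) follows from Lemmas A.1 and A.3, because $I(\beta^*,\widehat a)\subseteq\mathfrak K_n$ whenever $\beta^*\in\mathfrak F_2$.

For part (ii), put $d=\widehat a-a^*$. For large $n$,
$$
n^{-1/2}\le r_2\le r_1\le\ell(p/n)^{1/2}\to0 .
$$
By Lemma A.1, w.h.p. every $\beta\in\mathfrak F_j$ satisfies $\|\beta-\beta^*\|_{\widehat S_j}\le2r_j$ and $\|\beta-\beta^*\|\le3r_j$.

*Flatness at $a^*$.* We have the identity
$$
\begin{aligned}
\mathbb Q_j(\psi_{\beta,a^*}-\psi^*)={}&(\mathbb Q_j-P)(f_\beta-f_{\beta^*})
+\{M(\beta)-\theta-a^{*\top}(\beta-\beta^*)\}\\
&-a^{*\top}(\widehat S_j-I)(\beta-\beta^*).
\end{aligned}
$$
Uniformly on $\mathfrak F_j$, the first term is $O_P(r_j^{1+\gamma/2})$ by Lemma A.2. The second is $O_P(r_j^s)$ by (B3). The third is $O_P(r_j^2)$, because (B3) gives $\mathbb E\|(\widehat S_j-I)a^*\|^2\le Lp/n_j$. Therefore
$$
\sup_{\beta\in\mathfrak F_j}|\mathbb Q_j(\psi_{\beta,a^*}-\psi^*)|=O_P(r_j^\kappa). \tag{4}
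$$

*Accuracy of $\widehat a$.* The normal equations give
$$
\mathbb Q_j(\psi_{\beta,\widehat a}-\psi_{\beta,a^*})=-d^\top\widehat S_j(\beta-\widehat\beta_j). \tag{5}
$$
As $\beta$ varies over $\mathfrak F_j$, this quantity ranges over $[\pm r_j\|d\|_{\widehat S_j}]$. Consequently,
$$
2r_1\|d\|_{\widehat S_1}\le R_1(\widehat a)+R_1(a^*)\le2R_1(a^*)=O_P(r_1^\kappa).
$$
Lemma A.1 now gives $\|d\|=O_P(r_1^{\kappa-1})$. Since $d$ is independent of the main sample, Markov's inequality and (B1) give the same order for $\|d\|_{\widehat S_2}$ and for $\{\mathbb Q_2(d^\top X\varepsilon)^2\}^{1/2}$.

*Centers.* Combining (4) and (5) for $j=2$ yields
$$
\sup_{\beta\in\mathfrak F_2}|\mathbb Q_2\psi_{\beta,\widehat a}-\mathbb Q_2\psi^*|=O_P(r_1^\kappa). \tag{6}
$$
Moreover, $\sigma$ is bounded, so
$$
\mathbb Q_2\psi^*-\mathbb P_n\psi^*=(n_1/n)(\mathbb Q_2-\mathbb Q_1)\psi^*=o_P(n^{-1/2}).
$$

*Half-widths.* The difference $\psi_{\beta,\widehat a}-\psi^*$ equals
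$$
(f_\beta-f_{\beta^*})+d^\top X\varepsilon-(a^{*\top}X)X^\top(\beta-\beta^*)-(d^\top X)X^\top(\beta-\beta^*).
$$
We bound the $L_2(\mathbb Q_2)$ norms of these four terms uniformly on $\mathfrak F_2$.

* The first is $o_P(1)$, by (B2) and by (2) applied to the absolute differences.
* The second is $O_P(r_1^{\kappa-1})$.
* The third is w.h.p. at most $3r_2\{\mathbb Q_2(a^{*\top}X)^2\|X\|^2\}^{1/2}=O_P(r_2\sqrt p)$.
* The fourth is w.h.p. at most $2r_2\sqrt{n_2}\,\|d\|_{\widehat S_2}$, since $\sum_ix_i^2y_i^2\le\sum_ix_i^2\sum_iy_i^2$.

Each of the last three bounds is $O_P(\sqrt n\,r_1^\kappa)$. By (B1) and the bound on $\|a^*\|$, the variables $(\psi^*)^2$ are uniformly integrable. Hence $\widehat\sigma(\beta^*,a^*)=\sigma+o_P(1)$, and
$$
\sup_{\beta\in\mathfrak F_2}|\widehat\sigma(\beta,\widehat a)-\sigma|=o_P(1)+O_P(\sqrt n\,r_1^\kappa).
$$
The term $(1+\|\widehat a\|_{\widehat S_2})/\ell$ satisfies the same bound. Together with (6) and $n_2/n\to1$, this proves (ii).

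Under the conditions of (iii), the remainder in (ii) is $o_P(n^{-1/2})$. Uniform integrability gives $\sqrt n(\mathbb P_n\psi^*-\theta)/\sigma\leadsto N(0,1)$, and (iii) follows. ∎

### A.3 Proof of Theorem 2.3

**Reduction to two priors.** Suppose that two priors $\Pi_0,\Pi_1$ on distributions, and two sets $\Theta_0,\Theta_1\subset\mathbb R$ at distance $\Delta$, have the following properties.

* The two mixture distributions of the sample are within $\delta+o(1)$ in total variation.
* $\Pi_0\{P\in\mathcal R(\gamma,s),\ \theta\in\Theta_0\}\ge1-\delta-o(1)$.
* $\Pi_1\{P\in\mathcal P,\ \theta\in\Theta_1\}\ge1-\delta-o(1)$.

Draw $P$ from $\Pi_0$ and then draw the sample. With probability at least $1-\omega-\delta-o(1)$, we have $P\in\mathcal R(\gamma,s)$ and $\mathfrak C_n$ meets $\Theta_0$. With probability at least $1-\omega-2\delta-o(1)$, the interval meets $\Theta_1$. Therefore
$$
\sup_{P\in\mathcal R(\gamma,s)}P(|\mathfrak C_n|\ge\Delta)\ge1-2\omega-3\delta-o(1).
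$$
Since $\delta\in(0,1)$ is arbitrary, it suffices to construct such priors for each term of $\underline\Delta_n$.

**A family with explicit $\beta^*$.** Let $Y$ be a uniform sign independent of a vector $U$, and set $X=YU$. Then only $U$ is informative, and
$$
S=PUU^\top,\qquad\beta^*=S^{-1}PU,\qquad f_\beta=1\{U^\top\beta<0\},\qquad|\varepsilon|=|1-U^\top\beta^*|.
$$
For large constants $C_1,C_2$ depending on $\delta$, put
$$
q=p-1,\qquad r=\sqrt{q/n},\qquad K=C_2\sqrt{\log p},\qquad k=K/r .
$$
Since $p\le n^{1-c_0}$, any positive power of $r$ times any power of $K$ tends to zero.

Let $W=(T,Z)\in\mathbb R\times\mathbb R^q$ have distribution $Q$. We require that $T$ and $Z$ are independent and symmetric, that $QT^2\le1$ and $QZZ^\top=I_q$, and that $T$ has density at most $1/\rho$. Let $G$ be an odd function with $|G|\le1$. For $0\le\mu\le1/2$ and $u\in\mathbb R^q$, set
$$
b=(1,u^\top)^\top,\qquad D=(1-\mu)I+\tfrac52\mu\,QWW^\top=\operatorname{diag}(d_1,d_2I_q).
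$$
Here $1/2\le d_1\le d_2\le2$. Under $P_{u,G}$, generate $U$ as follows:

* with probability $1-\mu$, draw $U\sim N(Db,I)$;
* with probability $\mu/2$, draw $W$ from $(1+G)\,dQ$ and set $U=W$;
* with probability $\mu/2$, draw $W$ from $(1-G/2)\,dQ$ and set $U=2W$.

The effects of $G$ on the first moment cancel between the last two components. Since $G$ is odd, it has no effect on the second moment. Thus
$$
PU=(1-\mu)Db,\qquad S=D+(1-\mu)Dbb^\top D,\qquad
\beta^*=\frac{1-\mu}{1+(1-\mu)b^\top Db}\,b .
$$
If the first coordinate $\beta_1$ of $\beta$ is positive, then
$$
M(\beta)=(1-\mu)\Phi\!\left(-\frac{b^\top D\beta}{\|\beta\|}\right)+\frac\mu2+\frac\mu4Q\big[G\,1\{W^\top\beta<0\}\big], \tag{7}
$$
where $\Phi$ is the standard normal distribution function. Put $\theta_0=(1-\mu)\Phi(-d_1)+\mu/2$. For $\|u\|\le1$ it follows that
$$
\theta=\theta_0+O(\|u\|^2)+\frac\mu4Q\big[G\,1\{W^\top b<0\}\big]. \tag{8}
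$$

For $\|u\|\le1$, the eigenvalues of $S$ and the coordinate $\beta_1^*$ lie between positive absolute constants. Let $v(\beta)=(\beta_2,\ldots,\beta_p)/\beta_1$. On a neighborhood of $\beta^*$ of absolute radius, both $v(\beta)$ and the first term of (7) have first and second derivatives bounded in operator norm by absolute constants.

Two classifiers in this neighborhood disagree only if the first coordinate of $U$ lies between their two thresholds. Conditioning on the other coordinates in each component, and bounding the factors $1+G$ and $1-G/2$ by two, gives
$$
P|f_\beta-f_{\beta'}|\le C\|\beta-\beta'\|+C\mu\min(1,\|\beta-\beta'\|/\rho).
$$
Hence (B2) holds with an absolute constant whenever $\mu\le\rho^\gamma$.

**The term $n^{-1/2}$.** Use point priors at $U\sim N(te_1,I)$, with $t=1$ and $t=1+\delta/\sqrt n$. The sample distributions are within $\delta$ in total variation. The targets are $\Phi(-t)$, which differ by at least $c/\sqrt n$. Both distributions satisfy (B1). The first is the case $\mu=0$, $u=0$ above and lies in $\mathcal R(\gamma,s)$.

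**The term involving $\gamma$.** We hide an oscillation along a random direction, a device familiar from Diakonikolas et al. (2017). Take
$$
Q=N\{0,\operatorname{diag}(\rho^2,I_q)\},\qquad\mu=\rho^\gamma/2,
$$
where $\rho=C_1r$ if $\gamma<1$ and $\rho=1$ if $\gamma=1$. Under both priors let $u\sim N(0,I_q/n)$. For large $C_1$, we have $\|u\|\le C_1r/2$ with probability at least $1-\delta$. For large $n$ this implies $\|u\|\le\rho/2$.

Set $G_u=0$ if $\|u\|>C_1r/2$. Otherwise set
$$
G_u(w)=\frac hk\int_k^{2k}\sin(\xi w^\top b)\,d\xi,\qquad h^2=\frac{r^2k\rho}{4\mu}\asymp Kr^{2-\gamma}\to0 .
$$
Let $\Pi_0$ be the law of $P_{u,0}$ and $\Pi_1$ the law of $P_{u,G_u}$. For $\|u\|\le1$, Gaussian moment bounds give (B1) for both distributions. They also give $P\{(U^\top a)^2\|U\|^2\}\le Cp\|a\|^2$ for every $a$. By (7), $P_{u,0}\in\mathcal R(\gamma,2)\subseteq\mathcal R(\gamma,s)$.

*Separation.* Let $\varphi$ be the standard normal density. For $y\ge1$, integration by parts gives
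$$
\int_0^\infty\sin(yx)\varphi(x)\,dx=\frac1y\int_0^\infty(1-\cos yx)\,x\varphi(x)\,dx\ge\frac cy .
$$
The inequality holds because the last integral is positive, is continuous in $y$, and tends to $\varphi(0)$.

If $\|u\|\le C_1r/2$, then $W^\top b$ is centered normal under $Q$, with standard deviation between $\rho$ and $2\rho$. The last term of (8) is therefore negative, with magnitude at least
$$
\frac{c\mu h}{k\rho}\asymp r^{1+\gamma/2}K^{-1/2}.
$$
This dominates the $O(r^2)$ term in (8) and has the order claimed.

*Indistinguishability.* Suppose that $u$ and $u'$ have norms at most $C_1r/2$, and let $b'=(1,u'^\top)^\top$. For centered jointly normal variables $V_1,V_2$, the product-to-sum formula gives
$$
\mathbb E\sin V_1\sin V_2\le\tfrac12\exp\{-\operatorname{Var}(V_1-V_2)/2\}.
$$
For $\xi,\xi'\in[k,2k]$, the identity $\xi(u-u')=(\xi u-\xi'u')-(\xi-\xi')u'$ and the bound $\|u'\|\le\rho/2$ give
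$$
\begin{aligned}
\operatorname{Var}(\xi W^\top b-\xi'W^\top b')
&=(\xi-\xi')^2\rho^2+\|\xi u-\xi'u'\|^2\\
&\ge\tfrac34(\xi-\xi')^2\rho^2+\tfrac12k^2\|u-u'\|^2 .
\end{aligned}
$$
Integrating over $\xi$ and $\xi'$ yields
$$
Q(G_uG_{u'})\le\frac{2h^2}{k\rho}\exp(-k^2\|u-u'\|^2/4). \tag{9}
$$
For all other $u,u'$ the left side is zero, so (9) always holds.

Now reveal the component from which each observation was drawn. This can only increase total variation. The component labels, the observations from the first component, and $u$ have the same joint law under both priors. Given those labels and observations, $u$ is normal with covariance $\nu^2I_q$, where $\nu^{-2}\le n+nd_2^2\le5n$.

Since $n\mu\to\infty$, at most $2n\mu$ observations remain w.h.p. Under $\Pi_0$, their $W$ values are conditionally independent draws from $Q$. The conditional likelihood ratio of the second mixture to the first is
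$$
\mathbb E_u\prod_i\{1+c_iG_u(W_i)\},\qquad c_i\in\{1,-1/2\},
$$
where $\mathbb E_u$ refers to the conditional law of $u$. Let $u,u'$ be independent draws from this law. By $QG_u=0$, (9), and $4n\mu h^2/(k\rho)=q$, the second moment of the likelihood ratio is
$$
\mathbb E_{u,u'}\prod_i\{1+c_i^2Q(G_uG_{u'})\}\le\mathbb E_{u,u'}\exp\big\{q\,e^{-k^2\|u-u'\|^2/4}\big\}.
$$
Split according to whether $\|u-u'\|^2\le tr^2$. The Chernoff bound $\Pr(\chi_q^2\le xq)\le(ex)^{q/2}$, for $0<x<1$, shows that the right side is at most
$$
(5e^3t/2)^{q/2}+\exp\big(p^{1-tC_2^2/4}\big).
$$
Choose $t$ small and then $C_2$ large, so that this is at most $1+\delta^2$ for all $p\ge2$. By the Cauchy–Schwarz inequality, the conditional total variation is then at most $\delta$. The unconditional total variation is at most $\delta+o(1)$.

**The term involving $s$.** If $s\ge3/2$, this term is bounded by a constant times the preceding one. Assume therefore that $s<3/2$. We use two product priors that are nearly identical after Gaussian smoothing, as in Lepski et al. (1999).

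Choose $\rho\in[C_1r,2C_1r]$ to be a multiple of $2\pi/k$. Let $T$ be uniform on $[-\rho,\rho]$, and let $Z$ be uniform on $\{\pm\sqrt q\,e_j:1\le j\le q\}$. Take $G(W)=\sin(kT)$ and $\mu=r^s/K\le\rho^\gamma$. Direct integration gives $Q[G\,1\{W^\top\beta<0\}]=\Psi\{v(\beta)\}$, where
$$
\Psi(v)=\frac1q\sum_{j=1}^qH(\sqrt q\,v_j),\qquad H(x)=\frac{1-\cos kx}{2k\rho}\,1\{|x|\le\rho\}.
$$

*Membership in the class.* Put $x_j=\sqrt q\,u_j$, and suppose that $\max_j|x_j|\le1$. In the last two mixture components, the residual is then bounded and $\|U\|^2\le4p$. These components contribute at most $C\mu\log p=o(1)$ to the moment in (B1). The Gaussian component contributes at most an absolute constant. Similarly, $P\{(U^\top a)^2\|U\|^2\}\le Cp\|a\|^2$ for every $a$.

The function $\mu\Psi$ is bounded by $r^s$. Its gradient is bounded by $r^{s-1}$ and is Lipschitz with constant $r^{s-2}$. Composition with $v(\beta)$ changes these bounds by absolute factors. Write $t=\|\beta-\beta^*\|$.

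If $s\le1$, take $a^*=0$. By (7), the remainder in (B3) is at most
$$
Ct+C\min(r^s,r^{s-1}t)\le Ct^s .
$$
If $s>1$, take the bounded vector $a^*=S^{-1}\nabla M(\beta^*)$. The remainder is then at most
$$
Ct^2+C\min(r^{s-1}t,r^{s-2}t^2)\le Ct^s .
$$
In either case $P_{u,G}\in\mathcal R(\gamma,s)$.

*The priors.* Let $\varphi_\nu$ denote the $N(0,\nu^2)$ density. Under $\Pi_i$, for $i=0,1$, draw the $x_j$ independently from $\Lambda_i=(2\pi/k)(\mathbb Z+i/2)$, with probabilities proportional to $\varphi_r$. By Poisson summation, uniformly in $y\in\mathbb R$ and $\nu\ge r/\sqrt5$,
$$
\left|\frac{2\pi}k\sum_{x\in\Lambda_i}\varphi_\nu(x-y)-1\right|\le2\sum_{j\ge1}e^{-j^2k^2\nu^2/2}\le Ce^{-K^2/10}. \tag{10}
$$
Applying (10) with $\nu=r$ and $\nu=\sqrt2r$ shows that $\mathbb E\exp\{x_j^2/(4r^2)\}\le2$ for large $C_2$. Hence $\max_j|x_j|\le1$ w.h.p. For large $C_1$, we also have $\|u\|\le C_1r/2$ with probability at least $1-\delta$.

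*Separation.* Under $\Pi_0$, we have $\Psi(u)=0$. Under $\Pi_1$, the bound $\|u\|\le\rho/2$ implies that at least three quarters of the $x_j$ lie in $[-\rho,\rho]$. Then $\Psi(u)\ge3/(4k\rho)$. By (8), the targets are separated by at least
$$
\frac{3\mu}{16k\rho}-O(r^2)\ge\frac{c\,r^s}{\log p}.
$$

*Indistinguishability.* Only the Gaussian component depends on $u$. A sample of size $n$ from it has a sufficient statistic with law $N(x,r^2d_2^{-2}I_q)$. Since $d_2\le2$, the whole data set can be simulated from one draw of $N(x,r^2I_q/4)$. Now
$$
\varphi_r(x_j)\varphi_{r/2}(y-x_j)=\varphi_{\sqrt5r/2}(y)\,\varphi_{r/\sqrt5}(x_j-4y/5).
$$
By (10), under either prior each coordinate of this draw has density $\varphi_{\sqrt5r/2}(y)\{1+O(e^{-K^2/10})\}$. The coordinates are independent, so the total variation is at most $Cqe^{-K^2/10}$. This is at most $\delta$ for large $C_2$. ∎

### A.4 Proof of Theorem 2.4

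Since $p$ is fixed, uniform integrability implies that all three Gram matrices converge to $I$ in probability. It also gives
$$
\sqrt n(\widehat\beta_n-\beta^*)=\sqrt n\,\mathbb P_nX\varepsilon+o_P(1),\qquad\widehat\Sigma_n-\Omega=o_P(1).
$$
For the second statement, note that $\max_i\|X_i\|^2=o_P(n)$, so replacing true residuals by fitted residuals has a negligible effect. By (B4), Lemma 2.1 and the union bound, $P(\theta\in\mathfrak J_n)\ge1-\omega+o(1)$.

If $P(E_n)\to0$, the coverage claim follows. Passing to subsequences, it remains to treat the case $P(E_n)\ge c>0$.

*Local linearity of $M$.* Let $B_n$ be the ball of radius $\ell^{1/4}/\sqrt n$ about $\beta^*$. Then $\mathfrak E_n\subseteq B_n\subseteq\mathfrak F_2$ w.h.p. The second condition in $E_n$ and (2) imply
$$
\sup_{\beta\in B_n}P|f_\beta-f_{\beta^*}|\to0,
$$
because this deterministic quantity is $o(1)$ on an event of positive probability. Applying (2) again gives
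$$
\sup_{\beta\in B_n}|(\mathbb Q-P)(f_\beta-f_{\beta^*})|=o_P(n^{-1/2}),\qquad\mathbb Q\in\{\mathbb Q_2,\mathbb P_n\}. \tag{11}
$$
The first condition in $E_n$ now shows that, on $E_n$,
$$
\sup_{\beta\in B_n}|M(\beta)-\theta-\widehat a^\top\widehat S_2(\beta-\beta^*)|=o_P(n^{-1/2}).
$$
Selecting one suitable outcome in $E_n$ for each $n$ gives deterministic vectors $g=g_n$ such that
$$
\sup_{\beta\in B_n}|M(\beta)-\theta-g^\top(\beta-\beta^*)|=o(n^{-1/2}). \tag{12}
$$
Put $\tau_g=(g^\top\Omega g)^{1/2}$ and $w_n=\sigma_0+\tau_g$. By (B1) and (B4), $w_n\asymp1+\|g\|$. Subtracting the last two approximations shows that $\|\widehat S_2\widehat a-g\|=o_P(1)$ on $E_n$. Hence $\|\widehat a-g\|=o_P(w_n)$ on $E_n$.

*The shape of $\mathfrak J_n$.* Define
$$
\Gamma_n=\sqrt n\{\mathbb P_nf_{\beta^*}-\theta+g^\top(\widehat\beta_n-\beta^*)\}.
$$
By (11) and (12), uniformly on $\mathfrak E_n$,
$$
\sqrt n(\mathbb P_nf_\beta-\theta)=\Gamma_n+\sqrt n\,g^\top(\beta-\widehat\beta_n)+o_P(1).
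$$
The empirical standard deviation of $f_\beta$ is uniformly $\sigma_0+o_P(1)$. The middle term ranges over $[\pm\chi\widehat\tau]$, where $\widehat\tau=(g^\top\widehat\Sigma_ng)^{1/2}=\tau_g\{1+o_P(1)\}$. Thus, for any fixed $0<z'<z_{1-\alpha/2}<z''$, w.h.p.
$$
[\Gamma_n\pm(z'\sigma_0+\chi\widehat\tau)]\subseteq\sqrt n(\mathfrak J_n-\theta)\subseteq[\Gamma_n\pm(z''\sigma_0+\chi\widehat\tau)]. \tag{13}
$$

*Coverage.* Choose $\delta_n\to0$ so slowly that $P(E_n,\ \|\widehat a-g\|>\delta_nw_n)\to0$. Set $a'=\widehat a$ if $\|\widehat a-g\|\le\delta_nw_n$, and $a'=g$ otherwise. This vector depends only on the pilot sample. By Lemma A.3, the event $\mathcal A_n=\{\theta\in I(\beta^*,a')\}$ has probability at least $1-\omega+o(1)$.

Since $\|a'-g\|=o(w_n)$ and $n_1/n\to0$,
$$
\sqrt{n_2}(\mathbb Q_2\psi_{\beta^*,a'}-\theta)=\Gamma_n+o_P(w_n),\qquad\widehat\sigma(\beta^*,a')\le w_n\{1+o_P(1)\}.
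$$
Also $(1+\|a'\|_{\widehat S_2})/\ell=o_P(w_n)$. On $\mathcal A_n$ we therefore have $|\Gamma_n|\le\{z+o_P(1)\}w_n$.

Take $z'>z$ in (13) and recall that $\chi>z$. Outside an event of vanishing probability, $\mathcal A_n$ then implies $\theta\in\mathfrak J_n$. Outside another such event, $\mathcal A_n\cap E_n$ implies $a'=\widehat a$ and $\beta^*\in\mathfrak F_2$, and hence $\theta\in\mathfrak K_n$. It follows that $P(\theta\in\mathfrak D_n)\ge P(\mathcal A_n)-o(1)$.

*Length.* Suppose that the sequence lies in $\mathcal R(\gamma,s)$ with $s>1$. Then $\kappa>1$, and (6) gives $R_2(\widehat a)=o_P\{1/(\ell\sqrt n)\}$. By (B2) and (2), the second supremum in $E_n$ is $O_P(r_2^\gamma+n^{-1/2})=o_P(1/\ell)$. Hence $P(E_n)\to1$.

Condition (B3) gives (12) with $g=a^*$, so (13) gives the stated length of $\mathfrak J_n$. By Theorem 2.2(ii), the endpoints of $\sqrt n(\mathfrak K_n-\theta)$ are $\Gamma_n\pm z\sigma+o_P(1)$. Since $\sigma\le\sigma_0+\tau$, (13) implies $\mathfrak K_n\subseteq\mathfrak J_n$ w.h.p. Therefore $\mathfrak D_n=\mathfrak K_n$ w.h.p., which completes the proof. ∎
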